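# Necessary and Sufficient Conditions for Subsampling Test Statistics in Nonparametric Cointegrating Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two kernel statistics are used to test the form of a cointegrating regression function when the regressor is endogenous and driven by long memory or semi-long memory shocks. Subsampling is known to approximate their null distributions if one assumes a mixing condition and a common limit law for the sample and the subsamples. We remove both assumptions and determine when the approximation is consistent. For the modified Härdle–Mammen statistic, it is always consistent under long memory. Under semi-long memory it is consistent exactly when the block length times the tempering parameter diverges. The self-normalized U statistic has a drift that diverges at customary bandwidths, and consistency requires the subsamples to match this drift. The customary subsampling test does not match it and has asymptotic size one. We give a two-bandwidth subsampling method that is consistent even when the statistic has no limit distribution.

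## 1 Introduction

This paper concerns tests of a parametric form $f(x)=g(x,\theta)$ in the cointegrating regression
$$y_k=f(x_k)+u_k,\qquad k=1,\dots,N. \tag{1}$$
The regressor $x_k$ is a partial sum of long memory (LM) or semi-long memory (SLM) shocks. The errors $u_k$ may be serially dependent and correlated with those shocks.

Wang and Phillips (2012) proved that a *self-normalized U* (SNU) statistic is asymptotically standard normal for short memory shocks and martingale difference errors. Wang and Phillips (2016) handled LM shocks and serially dependent errors with a *modified Härdle–Mammen* (MHM) statistic, whose limit is a multiple of a local time. Mosaferi and Kaiser (2022) gave the SLM version.

Mosaferi, Kaiser and Nordman (2023), hereafter MKN, approximated the null distributions of both statistics by subsampling. Their Theorems 4.1 and 4.2 are the strongest published results on this approximation that we know. They rest on three high-level hypotheses: a between-block mixing condition, a continuous limit law shared by the sample and the subsamples, and a uniform rate for the estimator of $f$. Mixing conditions of this kind were verified for Gaussian-subordinated series by Bai and Taqqu (2017) and Betken and Wendler (2018). The limit law of the SNU statistic is assumed in MKN and is not derived.

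We remove the first two hypotheses, weaken the third, and obtain the following results.

- **MHM statistic.** Subsampling is consistent if and only if the shocks are LM or $b\lambda\to\infty$, where $b$ is the block length and $\lambda$ is the tempering parameter. This needs only two moments and holds for all vanishing bandwidths (Theorem 4.1).
- **SNU statistic.** We give a necessary and sufficient condition that does not presuppose a limit law (Theorem 4.2). It fails for the customary bandwidths, and the test then has asymptotic size one (Corollary 4.1).
- **A repair.** A two-bandwidth method is consistent without any matching of the block length to the bandwidth of the test. Its one unknown input can be estimated (Theorem 4.3 and Proposition 4.2).

Two cases are not covered for the SNU statistic. One is SLM with memory parameter $d\ge1/2$. The other is the case where the constant $\kappa$ in (3) vanishes while the quantity $h_nd_n$ defined below is unbounded.

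The proofs build on earlier ideas. The reset blocks are MKN's, and the variance argument is from Politis and Romano (1994). Discarding the remote past in place of mixing was used for sample means by Nordman and Lahiri (2005) and Zhang et al. (2013). The three tempering regimes are due to Sabzikar and Surgailis (2018). Our Fourier bounds follow the approach of Jeganathan (2004) and Wang and Phillips (2016), and our martingale limit argument is close to Wang (2014).

Section 2 states the assumptions, Section 3 defines the statistics, and Section 4 gives the results. Section 5 concludes, and Section A contains the proofs. We write $\xrightarrow{D}$ and $\xrightarrow{P}$ for convergence in distribution and in probability, and $\asymp$ for equality up to bounded factors. Limits are taken as $N\to\infty$.

## 2 Regressor Models and Assumptions

Let $\eta_k=(\xi_k,\epsilon_k)'$, $k\in\mathbb Z$, be i.i.d. with mean zero. The two coordinates may be dependent. Put $x_0=0$ and
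$$x_k=\sum_{j=1}^k\sum_{i\ge0}e^{-\lambda i}\phi(i)\xi_{j-i},\qquad u_k=\sum_{p\ge0}\psi_p\eta_{k-p}.$$

**Assumption 2.1.** We have $\phi(0)\ne0$ and $\phi(i)\sim i^{d-1}\rho(i)$, where $0<d<1/2$ and $\rho>0$ is slowly varying. Either $\lambda=0$ (LM), or $\lambda=\lambda_N\to0$ with $N\lambda\to\infty$ (SLM).

**Assumption 2.2.** We have $\mathbb E\xi_0^2=1$, and the characteristic function $\varphi$ of $\xi_0$ is integrable. For some $\alpha\in[2,4]$, $\mathbb E\|\eta_0\|^\alpha<\infty$. Also $\sum_p\|\psi_p\|<\infty$ and $\sigma^2=\mathbb Eu_0^2>0$.

**Assumption 2.3.** The kernel $K$ is a bounded, even probability density. The weight function $w\ge0$ satisfies $0<\int w<\infty$.

These assumptions hold throughout. Assumption 2.2 is weaker than its counterpart in MKN, which requires $\alpha>2$, $\int|t\varphi(t)|dt<\infty$, $\sum p^{1/4}\|\psi_p\|<\infty$ and $\sum\psi_p\ne0$.

We write $d_n^2=\mathbb Ex_n^2$. For every $n\le N$ this is computed with the same $\lambda=\lambda_N$, because a block inherits the tempering of the whole sample.

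## 3 The Test Statistics

For a length $n$ and a bandwidth $h_n$, the MHM statistic and its scale are
$$T_n=\int\Big\{\sum_{k=1}^nK\Big(\frac{x_k-x}{h_n}\Big)u_k\Big\}^2w(x)\,dx,\qquad \tau_n=\frac{nh_n}{d_n}.$$
The SNU statistic is $Z_n=S_n/(\sqrt2V_n)$, with $0/0=0$, where
$$S_n=\sum_{j\ne k}u_ju_kK\Big(\frac{x_k-x_j}{h_n}\Big),\qquad V_n^2=\sum_{j\ne k}u_j^2u_k^2K^2\Big(\frac{x_k-x_j}{h_n}\Big).$$
We write $Z_n[h]$ to display the bandwidth. Put $\nu_n=n^2h_n/d_n$. A bandwidth is *admissible* for the SNU statistic if
$$h_n\to0,\qquad \nu_n\to\infty,\qquad (nh_n)^{4/\alpha}=O(\nu_n). \tag{2}$$
The last requirement is automatic if $\alpha=4$, and also if $h_nd_n=O(1)$.

Let $x_m^0$ denote $x_m$ with $\lambda=0$. The drift of the SNU statistic is described by
$$\kappa=\frac1\pi\sum_{m\ge1}\int\mathbb E\big[u_0u_me^{itx_m^0}\big]dt,\qquad \kappa_0=\frac{\kappa}{\sqrt2\,\sigma^2\|K\|_2},\qquad \beta_n=\kappa_0\sqrt{h_nd_n}. \tag{3}$$
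The series converges absolutely by Lemma A.2.

**Remark 3.1.** The case $\kappa\neq0$ is the typical one. For Gaussian innovations, with $v_m=\operatorname{Var}x_m^0$,
$$\kappa=\sum_{m\ge1}\Big(\frac2{\pi v_m}\Big)^{1/2}\Big\{\operatorname{Cov}(u_0,u_m)-\frac{\operatorname{Cov}(u_0,x_m^0)\operatorname{Cov}(u_m,x_m^0)}{v_m}\Big\}.$$
Suppose $\phi>0$ and $u_k=\psi u_{k-1}+\epsilon_k$ with $0\le\psi<1$. Then $\kappa=\kappa_1-r^2\kappa_2$, where $r=\operatorname{Corr}(\xi_0,\epsilon_0)$ and $\kappa_2>0$. So $\kappa$ vanishes for at most one value of $r^2$.

In practice $u_k$ is replaced by $\hat u_k=y_k-g(x_k,\hat\theta_N)$. Define
$$r_n=(1+\tau_n)^{1/2}\ \text{ for MHM},\qquad r_n=\min(\nu_n^{1/2},\,n/d_n)\ \text{ for SNU}.$$
The target $F_N$ is the distribution function of $T_N/\tau_N$ or of $Z_N$. It may be computed from the true errors or from null residuals satisfying
$$r_N\max_{k\le N}|\hat u_k-u_k|\xrightarrow{P}0. \tag{4}$$
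All results hold for either choice.

## 4 Subsampling Methodology

### 4.1 Subsamples and residuals

Let $b\to\infty$ and $b/M\to0$, where $M\le N-b+1$. Let $\tilde u_k=y_k-\hat f(x_k)$ for any estimator $\hat f$. Following MKN, the $i$th subsample is
$$\{(x_{i+j-1}-x_{i-1},\ \tilde u_{i+j-1}):1\le j\le b\},\qquad i=1,\dots,M.$$
Its statistics $T_{i,b}$ and $Z_{i,b}$ use a bandwidth $h_b$, which need not be related to $h_N$. We call an estimator $\hat F$ *consistent* if $\sup_{x\in\mathbb R}|\hat F(x)-F_N(x)|\xrightarrow{P}0$.

*(Residual Condition)* With $\Delta_i=\max_{i\le k<i+b}|\tilde u_k-u_k|$,
$$\frac1M\sum_{i=1}^M\min(1,r_b\Delta_i)\xrightarrow{P}0. \tag{5}$$

MKN require the largest error over the first $M$ observations to be $o_P(\tau_b^{-1/2})$ for MHM, with $\tau_b\to\infty$, and $o_P(\nu_b^{-1/2})$ for SNU. These conditions imply (5), which allows arbitrary errors in a vanishing fraction of blocks. Condition (5) does not involve the null hypothesis. With nonparametric residuals that satisfy it, the results therefore also hold under alternatives.

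**Proposition 4.1.** If $f$ is a straight line fitted by least squares, then (4) and (5) hold for all the block lengths and bandwidths considered here. Condition (5) also holds with $r_b=b/d_b$.

### 4.2 Subsampling the MHM statistic

**Theorem 4.1.** Suppose $h_N\to0$, $h_b\to0$ and (5) holds. The empirical distribution function of $\{T_{i,b}/\tau_b\}_{i\le M}$ is consistent if and only if
$$\text{the shocks are LM, or they are SLM and } b\lambda\to\infty. \tag{6}$$
If (6) fails, no other deterministic scale in place of $\tau_b$ gives consistency.

Condition (6) is not stated in MKN. Their proof uses it implicitly when it gives a block the same limit as the full sample. Remark A.1 extends the consistency statement to SLM with $d\ge1/2$ under their bandwidth conditions.

### 4.3 Subsampling the SNU statistic

**Theorem 4.2.** Suppose $h_N$ and $h_b$ are admissible and (5) holds. If $\kappa=0$, suppose also that $h_Nd_N+h_bd_b=O(1)$. The empirical distribution function of $\{Z_{i,b}\}_{i\le M}$ is consistent if and only if both of the following hold:

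1. $(\beta_b-\beta_N)/(1+|\beta_N|)\to0$;
2. under SLM, $\min\{|\beta_N|,(b\lambda)^{-1}\}\to0$.

The proof shows that $Z_N$ behaves like $\mathcal N+\beta_N\Lambda^{-1/2}$. Here $\mathcal N$ is standard normal and $\Lambda$ is an independent self-intersection local time. For $\kappa\ne0$, the limit law assumed by MKN therefore exists only if $h_Nd_N$ has a finite limit. This forces $h_N=o(N^{-1/2})$.

Theorem 4.2 also covers larger bandwidths, for which $|Z_N|$ diverges. There, its first condition says that $h_b\sim h_Nd_N/d_b$.

**Corollary 4.1.** In the setting of Theorem 4.2, let $\kappa\ne0$, $h_Nd_N\to\infty$ and $h_bd_b=o(h_Nd_N)$. Under the null hypothesis, the p-value $M^{-1}\sum_i\mathbb I\{|Z_{i,b}|>|Z_N|\}$ tends to zero in probability.

When $\alpha=4$, the bandwidth conditions of the corollary hold for $h_n=n^{-a}$ with $0<a\le1/2$ and every $b=o(N)$. They also hold for $h_b=h_N=N^{-1/3}$ with $b\asymp N^{1/2}$. The choice $N^{-1/3}$ is the one in MKN's simulations.

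### 4.4 Subsampling with two bandwidths

The matching bandwidth $h_Nd_N/d_b$ need not tend to zero when blocks are short. We avoid this difficulty by estimating the normal component with a small bandwidth and the drift with a large one. Let $\hat R>0$ estimate $d_N/d_b$, and put
$$Z_i^*=Z_{i,b}[b^{-1}]+\big(b^{1/3}h_N\hat R\big)^{1/2}Z_{i,b}[b^{-1/3}]. \tag{7}$$

**Theorem 4.3.** Suppose (6) holds and $\hat Rd_b/d_N\xrightarrow{P}1$.

(a) Let $\alpha=4$, let $h_N$ be admissible, and let (5) hold with $r_b=b/d_b$. Suppose $\kappa\ne0$ or $h_Nd_N=O(1)$. Then the empirical distribution function of $\{Z_i^*\}_{i\le M}$ is consistent. Under the null hypothesis, $M^{-1}\sum_i\mathbb I\{|Z_i^*|>|Z_N|\}$ is asymptotically uniform on $[0,1]$.

(b) In the setting of Theorem 4.1, the empirical distribution function of $\{Nh_NT_{i,b}/(bh_b\hat R)\}_{i\le M}$ is consistent for the distribution function of $T_N$.

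The ratio $d_N/d_b$ is already needed in MKN's version of the MHM test, where it is treated as known. In the spirit of Bertail, Politis and Romano (1999), it can be estimated by comparing block lengths. Take $q\to\infty$ with $q^2=o(N)$, and define
$$\hat d_m^2=\frac1{N-m+1}\sum_{i=0}^{N-m}(x_{i+m}-x_i)^2,\qquad \hat R=\frac{\hat d^{\,2}_{\lfloor N/q\rfloor}}{\hat d_{\lfloor N/q^2\rfloor}\,\hat d_b}.$$

**Proposition 4.2.** Suppose $\rho(N)\rho(N/q^2)\sim\rho(N/q)^2$ under LM, or $N\lambda/q^2\to\infty$ under SLM. Then $\hat Rd_b/d_N\xrightarrow{P}1$.

For example, $q=\log N$ works for LM with $\rho(x)\sim C(\log x)^a$, and for SLM with $\lambda=N^{-a}$, $0<a<1$. Computing (7) then requires no value of $d$, $\rho$, $\lambda$ or $\kappa$.

## 5 Concluding Remarks

In this model, dependence between blocks places no restriction on subsampling the two statistics. What matters is that a block reproduces the tempering regime of the sample and, for the SNU statistic, its drift. The results concern null calibration, and we make no claim about optimal power. The two SNU cases excluded in Section 1 are not settled here.

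## A Technical Details and Proofs

Throughout, $n=n_N\to\infty$ with $n\le N$, $h=h_n\to0$, and $N$ is large. Constants $C$ do not depend on $N$. Let $\mathcal F_s=\sigma(\eta_j:j\le s)$, $\mathbb E_s=\mathbb E(\cdot\mid\mathcal F_s)$ and $\mathcal P_s=\mathbb E_s-\mathbb E_{s-1}$. We write $K_h=K(\cdot/h)$, and $o_1(\cdot)$ for an order in $L^1(P)$. Hats on deterministic functions denote Fourier transforms.

### A.1 Moment bounds

Put $a_i=e^{-\lambda i}\phi(i)$ and $A_m=\sum_{0\le i\le m}a_i$. Then
$$x_m=\sum_{s\le m}A_{m,s}\xi_s,\qquad A_{m,s}=A_{m-s}-A_{-s}.$$
Choose a positive increasing function $B(y)\sim y^d\rho(y)$. Put $B_m=B(\min(m,1/\lambda))$ and $I_m=\{1,\dots,\lfloor m/2\rfloor\}$.

**Lemma A.1.** There are $m_0\ge28$ and $\chi<1$ with the following properties, uniformly over sets $\mathcal E$ of at most six integers.

(a) For $m\ge1$, $\max_s|A_{m,s}|\le CB_m$ and $d_m\asymp\sqrt mB_m$. For $m\ge m_0$ and $s\in I_m$, $A_{m,s}\ge B_m/C$.

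(b) For $m\le n$, $C^{-1}(n/m)^{1/2}\le d_n/d_m\le C(n/m)^\chi$. Moreover, for $0<\theta\le1$,
$$\sum_{m\le\theta n}d_m^{-1}\le C\theta^{1-\chi}n/d_n,\qquad n/d_n\to\infty,\qquad \sqrt n/d_n\to0.$$

(c) For $m\ge m_0$ and $0<\varepsilon\le1$, the function $\Pi_m(t)=\prod_{s\in I_m\setminus\mathcal E}|\varphi(A_{m,s}t)|$ satisfies
$$\int\Pi_m\le\frac C{d_m},\qquad \int\min(1,B_m^2t^2)\Pi_m\le\frac C{md_m},\qquad \int_{|t|\ge\varepsilon}\Pi_m\le Ce^{-m\varepsilon^2/C}.$$

(d) For $m\ge1$, the variable $\sum_{s\notin\mathcal E}A_{m,s}\xi_s$ has density at most $C/d_m$. So if $Y$ is a function of $(\eta_s)_{s\in\mathcal E}$, then
$$\mathbb E|YF(x_m)|\le C\,\mathbb E|Y|\,\|F\|_1/d_m. \tag{A.1}$$
The conditional density of $x_m$ given $\mathcal F_0$ is also at most $C/d_m$.

*Proof.* Karamata's theorems (Bingham et al., 1987) give $\sum_{i\le m}|a_i|\le CB_m$. Since $\phi$ is eventually positive, they also give $A_i\ge B_m/C$ for $i\ge m/2$ and $m\ge m_0$. Together with $|a_i|\le CB(m)/m$ for $i\geq m$, these prove the coefficient bounds in (a).

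For $m\le1/\lambda$ we get $d_m^2\le CmB_m^2+Cm^2\sum_{i>m}\phi(i)^2\le CmB_m^2$. For $m>1/\lambda$, use $d_m\le\sqrt m\sum_i|a_i|$. The lower bound on $d_m$ comes from $I_m$ when $m\ge m_0$. When $m<m_0$, seven fixed coefficients $A_{m,s}$ with $-s$ large are bounded away from zero. This proves (a). Potter's bounds and $B_n\to\infty$ give (b).

Since $\xi_0$ has a density and unit variance, $|\varphi(t)|\le\exp\{-\min(1,t^2)/C\}$. Hence, for $q\ge1$,
$$\int|\varphi|^q\le Cq^{-1/2},\qquad \int\min(1,t^2)|\varphi|^q\le Cq^{-3/2}. \tag{A.2}$$
Hölder's inequality over the $q\ge m/4$ factors of $\Pi_m$ gives the first two bounds in (c). For the third, integrate one factor and bound the others pointwise.

Fourier inversion gives (d) for $m\ge m_0$. For $m<m_0$, use one of the seven coefficients above. For the conditional density in that case, use $\phi(0)\xi_m$. ∎

**Lemma A.2.** Let $\zeta_s=\zeta(\eta_s)$ and $\zeta_s'=\zeta'(\eta_s)$ have mean zero and variance one. Uniformly in $p,q\ge0$ and $m\ge1$,
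$$\int\big|\mathbb E\zeta_{-p}\zeta'_{m-q}e^{itx_m}\big|dt\le C\big(m^{-3/2}+\mathbb I\{m=q-p\}\big), \tag{A.3}$$
$$\mathbb E\Big\{\sum_{k\le n}\zeta_{k-p}F(x_k)\Big\}^2\le C(\|F\|_1^2+\|F\|_2^2)\,n/d_n. \tag{A.4}$$

*Proof.* We have $|\mathbb E\zeta_0e^{it\xi_0}|\le\min(1,|t|)$. If $m\ge m_0$ and $m\ne q-p$, the integrand in (A.3) is at most $C\min(1,B_m^2t^2)\Pi_m(t)$. In all cases it is at most $|\varphi(At)|$ for some coefficient $A\ge1/C$. This proves (A.3).

In (A.4), the terms with $k<m_0$ and the pairs less than $m_0$ apart are covered by (A.1) and Cauchy–Schwarz. Let $j\ge m_0$ and $m=k-j\ge m_0$. By Fourier inversion, the $(j,k)$ term is bounded by
$$\|F\|_1^2\iint\big|\mathbb E\zeta_{j-p}\zeta_{k-p}e^{ivx_j+it(x_k-x_j)}\big|\,dv\,dt.$$
The coefficient of $\xi_s$ in the exponent is $\theta_s=vA_{j,s}+tA_{m,s-j}$. With $\mathcal E=\{j-p,k-p\}$, shifted by $j$ in $\Pi_m$, the integrand is at most
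$$C\min(1,B_j^2v^2+B_m^2t^2)\,\Pi_m(t)\prod_{s\in I_j\setminus\mathcal E}|\varphi(\theta_s)|.$$
For $s\in I_j$ we have $B_j|v|\le C(|\theta_s|+B_m|t|)$. Apply Hölder's inequality in $v$, substitute $\theta_s$ for $v$ in each factor, and use (A.2). The $v$-integral is at most
$$Cd_j^{-1}\{j^{-1}+\min(1,B_m^2t^2)\}\Pi_m(t).$$
The double integral is thus at most $C(j^{-1}+m^{-1})/(d_jd_m)$. Its sum over $j,m\le n$ is $O(n/d_n)$. ∎

Fix an even Schwartz function $\Phi$ with $0\le\hat\Phi\le1$, $\hat\Phi=1$ on $[-1,1]$, and $\hat\Phi=0$ off $[-2,2]$. Put $\Phi_\omega(y)=\omega\Phi(\omega y)$. For fixed $\varepsilon\in(0,1]$, split the kernel as
$$K^{\rm lo}=K_h*\Phi_\varepsilon,\qquad K^{\rm hi}=K_h-K^{\rm lo}.$$
Each of $\|K^{\rm lo}\|_1$, $\|K^{\rm lo}\|_2$, $\|K^{\rm hi}\|_1$ and $\|K^{\rm hi}\|_2^2$ is at most $Ch$.

**Lemma A.3.** Let $v_k$ and $v_k'$ each be a fixed function of at most two innovations at fixed nonnegative lags from $k$. They need not be centered. Let $Y_{jk}$ equal $v_jv_k'$ on a deterministic set of pairs and zero elsewhere, and suppose $\|Y_{jk}\|_2\le1$. The constants below may depend on $\varepsilon$ but not on the lags.

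(a) We have $\mathbb E\big|\sum_{j<k\le n}Y_{jk}K^{\rm hi}(x_k-x_j)\big|\le C(\sqrt{\nu_n}+nh)$.

(b) If $|v_k|,|v_k'|\le1$ and $J\ge2m_0$, then
$$\limsup\frac1{nh}\mathbb E\Big|\sum_{k-j\ge J}\mathbb E_{k-1}[Y_{jk}K^{\rm hi}(x_k-x_j)]\Big|\le Ce^{-J/C}.$$

(c) If $|v_k'|\le1$, then $\sup_x\mathbb E\{\sum_{k\le n}\mathbb E_{k-1}[v_k'K^{\rm hi}(x_k-x)]\}^2\le Ch\tau_n$.

The same holds with $K^2$ in place of $K$.

*Proof.* Delete from $x_k$ the terms in $\xi_s$ with $k-l<s\le k$, except those whose innovations occur in $v_k'$. Call the result $z_{k,l}$. Let $\mu_l$ be the law of the deleted sum, and put $H_l(y)=\int K^{\rm hi}(y+z)\mu_l(dz)$. For $j\le k-l$,
$$\big|\mathbb E_{k-l}[Y_{jk}K^{\rm hi}(x_k-x_j)]\big|\le\mathbb E_{k-l}\big|Y_{jk}H_l(z_{k,l}-x_j)\big|. \tag{A.5}$$
For every $l\ge0$, $\|H_l\|_1+\|H_l\|_2^2\le Ch$. For $l\ge m_0$ we claim that
$$\|H_l\|_1+\|H_l\|_\infty\le Che^{-l/C}. \tag{A.6}$$

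Let $p_l$ be the density of $\mu_l$, and put $q_l=p_l-p_l*\Phi_\varepsilon$. Lemma A.1(c) gives $\|q_l\|_\infty\le Ce^{-l/C}$, and we also have $\int y^2|q_l|\le Cl^2$. Therefore
$$\|q_l\|_1\le2y\|q_l\|_\infty+Cl^2y^{-2}\qquad\text{for all } y>0.$$
Take $y=\|q_l\|_\infty^{-1/3}$. Since $H_l=K_h*q_l(-\,\cdot)$, this proves (A.6).

For bounded weights and $1\le l<m_0$, we modify (A.5). Replace $|Y_{jk}|$ by one, delete all $l$ terms, and define $H_l$ from $|K^{\rm hi}|$. Then $\mu_l$ has a bounded density, so (A.6) holds for all $l\ge1$.

Next we show that, for sums over $j$ with $k-j\ge\max(m_0,2l)$,
$$\mathbb E\Big\{\sum_j|Y_{jk}F(z_{k,l}-x_j)|\Big\}^2\le C\|F\|_2^2\frac n{d_n}+C\|F\|_1^2\frac{n^2}{d_n^2}. \tag{A.7}$$
For a pair $i\le j$, first integrate over the innovations in $j+I_{k-j}$ that do not occur in $v_i,v_j,v_k'$. Their sum has density at most $C/d_{k-j}$. For $i=j$ this gives the first term. For $i<j$ it leaves
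$$Cd_{k-j}^{-1}|Y_{ik}Y_{jk}|\int|F(z)F(z+x_j-x_i)|\,dz.$$
By (A.1), the expectation is at most $C\|F\|_1^2/(d_{k-j}d_{j-i})$, which gives the second term. For bounded weights and $l=0$, the last statement of Lemma A.1(d) lets us include all $j<k$ in (A.7).

For $k-j\ge J$, put $L=\lfloor(k-j)/2\rfloor$. Decompose the summand using $\mathbb E_k=\sum_{l=0}^{L-1}\mathcal P_{k-l}+\mathbb E_{k-L}$. By (A.6), the terms from $\mathbb E_{k-L}$ have total $L^1$ norm at most $Cnhe^{-J/C}$.

For fixed $l$, the terms from $\mathcal P_{k-l}$ are orthogonal in $k$. By (A.5) and (A.7), their sum has $L^2$ norm at most
$$C\|H_l\|_2\,n/\sqrt{d_n}+C\|H_l\|_1\,n^{3/2}/d_n.$$
This is always $O(\sqrt{\nu_n}+nh)$. Under (A.6) it is at most $Ce^{-l/C}nh\sqrt n/d_n$, and $\sqrt n/d_n\to0$. Summing over $l\ge1$ gives (b). Summing over $l\ge0$ with $J=2m_0$, and using (A.1) for the closer pairs, gives (a).

For (c), each term with $k<2m_0$ is $O(h)$. Decompose the others with $L=\lfloor k/2\rfloor$. The variable $z_{k,l}$ has density at most $C/d_k$ for $l\le L$. So level $l\ge1$ has second moment at most $Ch^2e^{-l/C}n/d_n$. The terms from $\mathbb E_{k-L}$ total $O(h)$. Now sum the $L^2$ norms. ∎

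### A.2 Path limits and local times

Let $\mathbb B$ be a two-sided Brownian motion, and put $G_\infty=\mathbb B$. For $0\le c<\infty$, let $G_c$ be the multiple of
$$\int_{-\infty}^t\Big\{\int_0^t(r-s)_+^{d-1}e^{-c(r-s)}dr\Big\}d\mathbb B(s)$$
with $\operatorname{Var}G_c(1)=1$. These are the limits found by Sabzikar and Surgailis (2018), and $G_0$ is fractional Brownian motion.

For $c<\infty$ and $0\le s<t\le1$, the variance of $G_c(t)-G_c(s)$ is of order $(t-s)^{2d+1}$. So is its conditional variance given the past at $s$. Thus $G_c$ is locally nondeterministic and has a jointly continuous local time $\ell_c(t,x)$ (Berman, 1973). Put
$$L_c=\ell_c(1,0),\qquad \Lambda_c=\int\ell_c(1,x)^2dx\in(0,\infty).$$

**Lemma A.4.** For $c\in\{0,\infty\}$, the laws of $L_c$ and $\Lambda_c$ have no atoms. For $c<\infty$, no constant multiple of $L_c$ has the law of $L_\infty$, and no constant multiple of $\Lambda_c$ has the law of $\Lambda_\infty$.

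*Proof.* For the first claim, drop the subscript and let $H$ be the self-similarity index. Then $\ell(t,0)$ has the law of $t^{1-H}L$. It is constant on each excursion interval, and these intervals cover almost all times. So for $y>0$, the equation $\ell(t,0)=yt^{1-H}$ holds only on a null set of times. Fubini's theorem gives $P(L=y)=0$.

The events $\{\ell(t,0)=0\}$ are nested and have equal probability, so they coincide almost surely. The common event is invariant under scaling. The scaling flow is ergodic, because the stationary Gaussian process $e^{-Hs}G(e^s)$ has correlations tending to zero. As $\mathbb EL>0$, we get $P(L=0)=0$.

Next, $\Lambda(t)=\int\ell(t,x)^2dx=2\int_0^t\ell(s,G(s))ds$ has the law of $t^{2-H}\Lambda$. Almost everywhere on $\{t:\Lambda(t)=yt^{2-H}\}$, differentiation gives
$$2\ell(t,G(t))=(2-H)yt^{1-H}.$$
By time reversal, $\ell(t,G(t))$ has the atomless law of $\ell(t,0)$. Fubini's theorem gives $P(\Lambda=y)=0$.

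For the second claim put $H=d+1/2$. The Gaussian moment formula for local time and Hadamard's inequality give, with $t_0=0$,
$$\mathbb EL_c^k\ge C^{-k}k!\int_{0<t_1<\dots<t_k<1}\prod_i(t_i-t_{i-1})^{-H}dt=\frac{C^{-k}k!\,\Gamma(1-H)^k}{\Gamma(k(1-H)+1)}.$$
Hence $\|L_c\|_k\ge k^H/C$. On the other hand, $L_\infty$ is half-normal, so $\|L_\infty\|_k\le C\sqrt k$.

Cauchy–Schwarz gives $\Lambda_c\ge1/(2\sup_{[0,1]}|G_c|)$. Talagrand's small ball bound (see Li and Shao, 2001) applies to any centered Gaussian process that starts at zero and has increment variances at most $C|t-s|^{2H}$. It gives $P(\sup|G_c|\le\varepsilon)\ge\exp(-C\varepsilon^{-1/H})$. So $P(\Lambda_c\ge y)\ge\exp(-Cy^{1/H})$ for large $y$.

In contrast, $P(\Lambda_\infty\ge y)\le Ce^{-y^2/C}$ by Mansmann's theorem (see Chen and Li, 2004). Since $1/H<2$, the claim follows. ∎

From here to the end of Section A.3, suppose $n\lambda\to c\in[0,\infty]$. Let $Q=P(\cdot\mid\Omega_N)$, where
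$$\Omega_N\in\mathcal F_{-l_N},\qquad l_N/n\to\infty,\qquad \liminf P(\Omega_N)>0.$$
This includes $Q=P$. Since $Q\le CP$, terms negligible under $P$ are negligible under $Q$.

**Lemma A.5.** Under $Q$, the finite-dimensional distributions of $x_{\lfloor nt\rfloor}/d_n$ converge to those of $G_c$. If $c=\infty$, then $d_n\sim\sqrt nA_\infty$.

*Proof.* For $c<\infty$, the function $s\mapsto A_{\lfloor nt\rfloor,\lceil ns\rceil}/B(n)$ converges almost everywhere to the integrand defining $G_c$. By Potter's bounds it is dominated on $s\le1$ by $C\min(1,|s|^{\chi-3/2})$, so it converges in $L^2$. In particular, the innovations in $\mathcal F_{-l_N}$ are negligible. The others are independent of $\Omega_N$, and Lindeberg's theorem applies.

For $c=\infty$, uniformly in $m$,
$$\Big\|x_m-A_\infty\sum_{s=1}^m\xi_s\Big\|_2\le\sum_i|a_i|\sqrt{2i}\le C\lambda^{-1/2}A_\infty=o(\sqrt nA_\infty).$$
This gives both claims. ∎

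Define
$$L_n^\omega=\frac1n\sum_{k\le n}\Phi_\omega(x_k/d_n),\qquad \Lambda_n^\omega=\frac1{n^2}\sum_{j,k\le n}\Phi_\omega\big((x_k-x_j)/d_n\big).$$
Divide time into $q$ equal stretches and freeze $x_k$ on each. By Lemma A.1(b), this changes either variable by at most $C_\omega q^{-1/2}$ in $L^1$. So both can be approximated in $L^1$ by bounded continuous functions of finitely many $x_{\lfloor nt\rfloor}/d_n$.

By Lemma A.5, they converge under $Q$ to the corresponding integrals of $G_c$. By the occupation formula, those integrals tend to $L_c$ and $\Lambda_c$ as $\omega\to\infty$.

It is convenient to allow errors $u_k=\sum_{p\ge0}\zeta^{(p)}(\eta_{k-p})$ with centered functions $\zeta^{(p)}$ and
$$\|u\|_*=\sum_p\|\zeta^{(p)}\|_\alpha<\infty.$$
Call $u$ *simple* if the sum is finite and each term is bounded. Simple errors are dense for this norm.

**Lemma A.6.** Let $u$ be simple and $F\in L^1$. Then
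$$\lim_{\omega\to\infty}\limsup_N\ \mathbb E\Big|\frac{d_n}n\sum_{k\le n}u_k^2F(x_k)-\sigma^2L_n^\omega\int F\Big|=0.$$
If $\nu_n\to\infty$, then also
$$\lim_{\omega\to\infty}\limsup_N\ \mathbb E\big|V_n^2/\nu_n-\sigma^4\|K\|_2^2\Lambda_n^\omega\big|=0.$$

*Proof.* We first show that, in the same double limit and uniformly in $n'\le n$,
$$\frac{d_n}n\sum_{k\le n'}u_k^2F(x_k)-\frac{\int F}n\sum_{k\le n'}u_k^2\Phi_\omega(x_k/d_n)\to0\quad\text{in }L^1. \tag{A.8}$$
By (A.1) we may take $F$ bounded. Uniformly in $x$,
$$d_n(F*\Phi_{\omega/d_n})(x)=\Phi_\omega(x/d_n)\int F+o(1).$$
So it remains to bound the sum formed with $F_\omega=F-F*\Phi_{\omega/d_n}$. This function is bounded in $L^1$ and in $L^\infty$, and its Fourier transform vanishes on $|t|\le\omega/d_n$.

Let $v_k$ be one of the finitely many products in the expansion of $u_k^2$. For $m=k-j\ge m_0$, integrate out the innovations in $j+I_m$ that do not occur in $v_k$. Lemma A.1(c) and (A.1) give
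$$|\mathbb Ev_jv_kF_\omega(x_j)F_\omega(x_k)|\le\frac C{d_j}\int_{|t|\ge\omega/d_n}\Pi_m\le\frac C{d_jd_m}\min\Big\{1,\ \frac1m+\frac{d_n^2}{\omega^2d_m^2}\Big\}.$$
Pairs with $m<m_0$ contribute $O(n/d_n)$ in total. Splitting the other pairs at $m=\theta n$, we obtain
$$\mathbb E\Big\{\frac{d_n}n\sum_{k\le n'}v_kF_\omega(x_k)\Big\}^2\le C\theta^{1-\chi}+C(\theta\omega)^{-2}+o(1).$$
This proves (A.8). For fixed $\omega$, freezing and the law of large numbers on each stretch let us replace $u_k^2$ by $\sigma^2$. This gives the first claim.

For $V_n^2$, split $K_h^2$ with $\varepsilon=1$. The high-frequency part is $o_1(\nu_n)$ by Lemma A.3(a). Also $h^{-1}K_h^2*\Phi\to\|K\|_2^2\Phi$ in $L^1$. Thus, by (A.1),
$$\frac{V_n^2}{\nu_n}=\frac{2\|K\|_2^2}n\sum_ju_j^2\Big\{\frac{d_n}n\sum_{j<k\le n}u_k^2\Phi(x_k-x_j)\Big\}+o_1(1).$$
By stationarity, (A.8) applies to each inner sum. Freezing then replaces $u_j^2u_k^2$ by $\sigma^4$. ∎

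### A.3 Limits given the remote past

**Proposition A.1.** The following convergences hold under $Q$.

(a) If $h\to0$, then $T_n/\tau_n\xrightarrow{D}\sigma^2\|K\|_2^2(\int w)L_c$.

(b) If $h$ is admissible and $\sqrt{hd_n}\to\gamma<\infty$, then $Z_n[h]\xrightarrow{D}\mathcal N+\kappa_0\gamma\Lambda_c^{-1/2}$. Here $\mathcal N$ is standard normal and independent of $\Lambda_c$.

(c) If $h'$ is admissible and $h'd_n\to\infty$, then $Z_n[h']/\sqrt{h'd_n}\xrightarrow{D}\kappa_0\Lambda_c^{-1/2}$.

The convergences in (b) and (c) hold jointly.

*Proof of (a).* By (A.4) and Minkowski's inequality, $\mathbb ET_n\le C\tau_n\|u\|_*^2\int w$. Now $T_n^{1/2}$ is a seminorm in $u$, and $T_n$ is linear in $w$. So we may assume that $u$ is simple and $w$ is bounded.

Put $K_k(x)=K_h(x_k-x)$, $D_k=\mathcal P_k(u_kK_k)$ and $\mathcal M_k=\sum_{j\le k}D_j$. Apply Lemma A.3(c) to $K^{\rm hi}$. For $K^{\rm lo}$, apply (A.4) to the sum and (A.1) to its martingale part. This gives
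$$\sup_x\mathbb E\Big\{\sum_ku_kK_k(x)-\mathcal M_n(x)\Big\}^2\le Ch\tau_n.$$
Consequently
$$T_n=\sum_k\int D_k^2w+2\sum_k\int\mathcal M_{k-1}D_kw+o_1(\tau_n). \tag{A.9}$$

Let $\Xi=\sum_kK_k$ and $\bar\Xi=\sum_k\mathbb E_{k-1}K_k$. Lemma A.1(d) gives $\mathbb E\Xi\le C\tau_n$ and $\mathbb E\Xi^2\le C(\tau_n+\tau_n^2)$, uniformly in $x$. The dual Doob and Rosenthal inequalities (Burkholder, 1973) give
$$\mathbb E\bar\Xi^2\le4\mathbb E\Xi^2,\qquad \mathbb E\max_k\mathcal M_k^4\le C(\mathbb E\bar\Xi^2+\mathbb E\Xi).$$
The second sum in (A.9) is a martingale. By Cauchy–Schwarz and $\int K_k=h$, its variance is at most
$$Ch\int\mathbb E\big[\bar\Xi\max_k\mathcal M_k^2\big]w^2\le Ch(\tau_n+\tau_n^2)=o(\tau_n^2).$$
Here we used $h/\tau_n=d_n/n\to0$.

Since $|\mathbb E_{k-1}u_kK_k|\le Ch$, we have $\sum_k\mathbb E\int(\mathbb E_{k-1}u_kK_k)^2w\le Ch\tau_n$. The first sum in (A.9) is therefore $\sum_ku_k^2(K_h^2*w)(x_k)+o_1(\tau_n)$. Finally, $h^{-1}K_h^2*w\to\|K\|_2^2w$ in $L^1$. Now (A.1) and Lemma A.6 give (a). ∎

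*Proof of (b) and (c).* Put $\upsilon=\sigma^2\|K\|_2\Lambda_c^{1/2}$. It suffices to prove that, jointly and for the respective bandwidths,
$$\Big(\frac{S_n}{\sqrt{\nu_n}},\frac{V_n}{\sqrt{\nu_n}}\Big)\xrightarrow{D}(\sqrt2\,\upsilon\mathcal N+\kappa\gamma,\ \upsilon),\qquad \Big(\frac{S_n}{nh'},\frac{V_n}{\sqrt{\nu_n}}\Big)\xrightarrow{D}(\kappa,\upsilon). \tag{A.10}$$
In Steps 1 and 2, $h$ stands for either bandwidth.

*Step 1: reduction to simple errors.* Let $S_n(u,u')=\sum_{j\ne k}u_ju_k'K_h(x_k-x_j)$, and put $U(t)=\sum_ku_ke^{itx_k}$. Define $U'$ from $u'$ in the same way. The low-frequency part is
$$S_n^{\rm lo}(u,u')=\frac h{2\pi}\int\hat K(ht)\hat\Phi(t/\varepsilon)\Big\{\overline{U(t)}U'(t)-\sum_ku_ku_k'\Big\}dt. \tag{A.11}$$
Take $\varepsilon=1$. By (A.3) and Minkowski's inequality, $\mathbb E\int_{-2}^2|U|^2\le Cn\|u\|_*^2$. So (A.11) has $L^1$ norm at most $Cnh\|u\|_*\|u'\|_*$.

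In the high-frequency part, expand $u_ju_k'$ by lags $(p,q)$. At most $n$ pairs have $j-p=k-q$, and (A.1) bounds their contribution. Lemma A.3(a) bounds the rest. Summing over $(p,q)$ gives
$$\mathbb E|S_n(u,u')|\le C(\sqrt{\nu_n}+nh)\|u\|_*\|u'\|_*.$$

Let $V_n(u,u')$ be the Euclidean norm of the array $(u_ju_k'K_h(x_k-x_j))_{j\ne k}$, and expand it in the same way. For distinct innovations, apply (A.1) to the squared entries. For coinciding innovations, bound the Euclidean norm by the $\ell^{\alpha/2}$ norm, then use Jensen's inequality and (A.1). We obtain
$$\mathbb EV_n(u,u')\le C\{\sqrt{\nu_n}+(nh)^{2/\alpha}\}\|u\|_*\|u'\|_*.$$

By (2) and bilinearity, the left sides of (A.10) are continuous in $u$ as elements of $L^1$, uniformly in $N$. By (A.3), $\kappa$ is continuous in $u$, and so is $\sigma$. We may therefore assume that $u$ is simple.

*Step 2: the drift.* Put $W_k=u_k\sum_{j<k}u_jK_h(x_k-x_j)$ and $\mathcal M=\sum_k\mathcal P_kW_k$. We claim that
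$$S_n=2\mathcal M+\kappa nh+o_1(nh). \tag{A.12}$$
With $\Gamma_m(t)=\mathbb Eu_0u_me^{itx_m}$,
$$\frac{\mathbb ES_n}{nh}=\frac1\pi\sum_{m=1}^{n-1}\Big(1-\frac mn\Big)\int\hat K(ht)\Gamma_m(t)\,dt\to\kappa.$$
To justify the limit, note that $x_m\to x_m^0$ in $L^2$. The bound $|\varphi(At)|$ in the proof of (A.3) controls large $t$, and (A.3) controls large $m$.

Let $\mathcal M^{\rm lo}$ be $\mathcal M$ formed with $K^{\rm lo}$. Then
$$S_n-2\mathcal M=S_n^{\rm lo}-2\mathcal M^{\rm lo}+2\sum_{j<k}\mathbb E_{k-1}[u_ju_kK^{\rm hi}(x_k-x_j)].$$
By (A.7), $\|\mathcal M^{\rm lo}\|_2=o(nh)$. By (A.11) and (A.3),
$$\mathbb E|S_n^{\rm lo}|\le Cnh\sum_{m\ge1}\min(\varepsilon,m^{-3/2})\le Cnh\,\varepsilon^{1/3},$$
with $C$ independent of $\varepsilon$. Lemma A.3(b) handles the pairs with $k-j\ge J$.

For a fixed lag $m<J$, put $z_k=x_k-x_{k-m}-\phi(0)\xi_k$. Integrating over $\eta_k$ gives
$$h^{-1}\mathbb E_{k-1}[u_{k-m}u_kK^{\rm hi}(x_k-x_{k-m})]=u_{k-m}\{F_{1,N}(z_k)+(\mathbb E_{k-1}u_k)F_{2,N}(z_k)\}.$$
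Each $F_{i,N}$ is the convolution of $h^{-1}K_h$ with a fixed integrable function, so it converges in $L^1(\mathbb R)$. The variable $z_k$ converges in $L^2$ to its version with $\lambda=0$. Its densities are uniformly bounded by Lemma A.1(d).

Approximating the limits of $F_{i,N}$ by continuous functions of compact support shows that the right side converges in $L^1(P)$. By stationarity the convergence is uniform in $k$. The limit is a stationary ergodic sequence, so the sum at lag $m$ differs from its mean by $o_1(nh)$. Letting $N\to\infty$, then $J\to\infty$, then $\varepsilon\to0$ proves (A.12).

By (A.7), $\|\mathcal M\|_2\le C\sqrt{\nu_n}+o(nh)$. This is $o(nh)$ when $hd_n\to\infty$, which with Lemma A.6 proves the second convergence in (A.10). Lemma A.6 also shows that the values of $V_n^2/\nu_n$ for the two bandwidths differ by $o_1(1)$. Joint convergence therefore follows from the first convergence, which we prove next.

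*Step 3: the normal component.* Let $hd_n=O(1)$, so that $\tau_n=hd_n\cdot n/d_n^2\to0$. Put $K_{jk}=K_h(x_k-x_j)$ and $\Xi_k=\sum_{j<k}K_{jk}$. Then
$$\sum_k\mathbb E\sum_{i<j<k}K_{ik}K_{jk}+\sum_k\mathbb E(\mathbb E_{k-1}W_k)^2\le Cn\tau_n^2=o(\nu_n). \tag{A.13}$$
The first sum is the off-diagonal part of (A.7). For the second, apply (A.7) to $K_h$ smoothed by the density of $\phi(0)\xi_k$. Each lag below $m_0$ contributes $O(h)$ to $\mathbb E_{k-1}W_k$.

Let $e_k=\mathcal P_kW_k/\sqrt{\nu_n}$ and $v_n=V_n^2/(2\nu_n)$. By (A.13), $\sum e_k^2=v_n+o_1(1)$.

On $\{\Xi_k>2\|K\|_\infty\}$ we have $\Xi_k^2\le4\sum_{i<j}K_{ik}K_{jk}$. So $e_k$ is the sum of a term bounded by $C/\sqrt{\nu_n}$ and a term whose second moments total $o(1)$. Hence Lindeberg's condition holds. Under it, quadratic variation and tight conditional variance are asymptotically equal (Hall and Heyde, 1980, Theorem 2.23). Thus $\sum\mathbb E_{k-1}e_k^2=v_n+o_P(1)$.

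Fix $y_0>1$ and $\theta\in\mathbb R$, and set
$$\bar e_k=e_k\mathbb I\Big\{\sum_{j\le k}\mathbb E_{j-1}e_j^2\le y_0\Big\},\qquad \mathcal X=\exp\Big\{i\theta\sum\bar e_k+\frac{\theta^2}2\sum\mathbb E_{k-1}\bar e_k^2\Big\}.$$
Let $Y=\sum_{s\le n}\vartheta_s\xi_s$ be a fixed linear combination of values $x_{\lfloor nt\rfloor}/d_n$. Then $|\vartheta_s|\le C/\sqrt n$, and (A.1) gives
$$\sum_{k=1}^n\mathbb E|\vartheta_k\mathbb E_{k-1}(\xi_k\bar e_k)|\le C\sqrt{\nu_n/n}=C\sqrt{\tau_n}\to0. \tag{A.14}$$

For martingale differences $g_k$ with conditional variances $s_k^2$,
$$|\mathbb E_{k-1}e^{ig_k}-e^{-s_k^2/2}|\le\mathbb E_{k-1}\min(g_k^2,|g_k|^3)+s_k^4.$$
If $\sum s_k^2$ is bounded and Lindeberg's condition holds, telescoping gives
$$\mathbb E_0\exp\Big(i\sum g_k+\frac12\sum s_k^2\Big)=1+o_1(1).$$
Apply this to $g_k=\theta\bar e_k+\vartheta_k\xi_k$ and to $g_k=\vartheta_k\xi_k$. Using (A.14) and $\Omega_N\in\mathcal F_0$, we get $\mathbb E_Q[(\mathcal X-1)e^{iY}]\to0$.

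The variable $\mathcal X$ is bounded. By tightness and uniqueness of Fourier transforms, $e^{iY}$ may be replaced by any bounded continuous function of finitely many $x_{\lfloor nt\rfloor}/d_n$. By Lemma A.6 and freezing, it may then be replaced by $\Psi(v_n)e^{-\theta^2v_n/2}$, for any continuous $\Psi$ vanishing beyond $y_0-1$.

On $\{v_n\le y_0-1\}$, no stopping occurs outside an event of vanishing probability. Therefore
$$\mathbb E_Q\big[\Psi(v_n)\{e^{i\theta\sum e_k}-e^{-\theta^2v_n/2}\}\big]\to0.$$
Since $y_0$ is arbitrary and $v_n\xrightarrow{D}\upsilon^2/2$, we obtain $(\sum e_k,v_n)\xrightarrow{D}(\upsilon\mathcal N/\sqrt2,\upsilon^2/2)$. With (A.12), this proves (A.10). ∎

### A.4 Proofs of the main results

**Proposition A.2.** Take $n=b$ in Proposition A.1, and assume (5) for each bandwidth used. The empirical laws of the corresponding subsample statistics converge weakly in probability to the limits stated there, jointly in (b) and (c). For $n=N$, Proposition A.1 also holds with residuals satisfying (4).

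*Proof.* First use the true errors. Let $Y_i$ be a bounded continuous function of the normalized statistics from block $i$. This sequence is stationary, and $\mathbb EY_1$ has the required limit.

Proposition A.1 implies that, whenever $l_N/b\to\infty$,
$$\sup_{\Omega\in\mathcal F_{-l_N}}|\operatorname{Cov}(\mathbb I_\Omega,Y_1)|\to0.$$
Indeed, events violating this along a subsequence would have probabilities bounded away from zero, and could serve as $\Omega_N$.

The variable $Y_{1-l}$ is bounded and $\mathcal F_{b-l}$-measurable. So for every $\theta>0$,
$$\operatorname{Var}\Big(\frac1M\sum_{i\le M}Y_i\Big)\le C\theta+\sup_{l\ge\theta M}|\operatorname{Cov}(Y_{1-l},Y_1)|+o(1)=C\theta+o(1).$$
This proves the claim for the true errors.

Now perturb the errors in a stretch of length $n$ by at most $\Delta\le1$, and mark the resulting statistics with tildes. Put $b_{jk}=(1+|u_j|+|u_k|)K_{jk}$. Then
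$$|\tilde T_n^{1/2}-T_n^{1/2}|\le\Delta\Big(\int\Xi^2w\Big)^{1/2},\qquad |\tilde S_n-S_n|\le\Delta\sum_{j\ne k}b_{jk},\qquad |\tilde V_n-V_n|\le\Delta\Big(\sum_{j\ne k}b_{jk}^2\Big)^{1/2}.$$
By Lemma A.1(d) and Minkowski's inequality, the three multipliers of $\Delta$ are $O_P(\{\tau_n+\tau_n^2\}^{1/2})$, $O_P(\nu_n)$ and $O_P(\nu_n^{1/2})$.

Since $\nu_n/(\sqrt{\nu_n}+nh)\le\min(\sqrt{\nu_n},n/d_n)$, the perturbations are negligible in Proposition A.1(a) and (A.10) when $r_n\Delta\xrightarrow{P}0$. This covers (4). For (5), apply the same bounds to a block with an independent, uniformly chosen index. By stationarity, its reset regressors and true errors have the law of the first block. ∎

In the proofs below it is enough to consider subsequences along which $b\lambda\to c$ and the other deterministic quantities converge in the extended real line. Put $c_*=0$ under LM and $c_*=\infty$ under SLM. Condition (6) says that $c=c_*$ along every such subsequence.

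We use two elementary facts. Weak convergence to a common atomless law gives convergence in Kolmogorov distance. That distance is unchanged when both variables are rescaled by the same positive constant.

**Proof of Theorem 4.1.** By Propositions A.1 and A.2, the target and the estimator converge to the laws of the same multiple of $L_{c_*}$ and $L_c$. If $c=c_*$, Lemma A.4 gives consistency.

Otherwise $c<\infty=c_*$. A change of scale with a finite positive limiting ratio cannot match the two laws, by Lemma A.4. A ratio tending to $0$ or $\infty$ either collapses the estimator to zero or sends positive mass to infinity. ∎

**Proof of Theorem 4.2.** Let $\beta_N\to\beta$ and $\beta_b\to\beta'$.

Suppose both limits are finite. The two limit laws are those of $\mathcal N+\beta\Lambda_{c_*}^{-1/2}$ and $\mathcal N+\beta'\Lambda_c^{-1/2}$, which have no atoms. The normal characteristic function never vanishes. So these laws agree exactly when $\beta\Lambda_{c_*}^{-1/2}$ and $\beta'\Lambda_c^{-1/2}$ have the same law. By Lemma A.4, this means that $\beta=\beta'$ and that either $\beta=0$ or $c=c_*$. These are conditions 1 and 2.

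Suppose exactly one limit is infinite. Then one law is tight and the other escapes to infinity. Both consistency and condition 1 fail.

Suppose both limits are infinite, and let $\beta_b/\beta_N\to t\in[0,\infty]$. Divide both statistics by $|\beta_N|$. Up to a common sign, the limits are $\Lambda_{c_*}^{-1/2}$ and $t\Lambda_c^{-1/2}$. By Lemma A.4, consistency holds exactly when $t=1$ and $c=c_*$. These are again conditions 1 and 2. ∎

**Proof of Corollary 4.1.** We have $|Z_N/\beta_N|\xrightarrow{D}\Lambda_{c_*}^{-1/2}>0$. The empirical law of $Z_{i,b}/\beta_N$ converges in probability to the point mass at zero. The p-value therefore tends to zero. ∎

**Proof of Theorem 4.3.** By Lemma A.1(b), both bandwidths in (7) are admissible, $d_b/b\to0$, and $\gamma_b=(b^{-1/3}d_b)^{1/2}\to\infty$. By Proposition A.2, the empirical law of
$$\big(Z_{i,b}[b^{-1}],\ Z_{i,b}[b^{-1/3}]/\gamma_b\big)$$
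converges in probability to the law of $(\mathcal N,\kappa_0\Lambda_{c_*}^{-1/2})$. With $\gamma_N=\sqrt{h_Nd_N}$,
$$Z_i^*=Z_{i,b}[b^{-1}]+\gamma_N\big(\hat Rd_b/d_N\big)^{1/2}Z_{i,b}[b^{-1/3}]/\gamma_b.$$

If $\gamma_N$ has a finite limit, the estimator and the target share the limit in Proposition A.1(b). If $\gamma_N\to\infty$, then $\kappa\ne0$, and after division by $\gamma_N$ they share the limit in Proposition A.1(c). Both limits are atomless. This gives consistency, and the probability integral transform gives the claim about the p-value.

Part (b) follows from Proposition A.2, Lemma A.4 and Slutsky's theorem after division by $\tau_N$. ∎

**Proof of Proposition 4.1.** By Lemma A.5 and freezing, the averaged Gram matrix of $(1,x_k/d_N)$ converges in law to an almost surely nonsingular matrix. Also $\sum u_k=O_P(\sqrt N)$.

Consider $\sum_k\zeta_{k-p}x_k$, with $\zeta$ as in Lemma A.2. The terms with a repeated innovation have total $L^1$ norm at most $CNB_N\asymp\sqrt Nd_N$. The others form an off-diagonal quadratic form with variance at most $C\sum_kd_k^2\le CNd_N^2$. Summing over $p$ gives $\sum u_kx_k=O_P(\sqrt Nd_N)$.

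Next, $\|\max_{k\le N}|x_k|\|_2\le Cd_N$. Under SLM, Doob's inequality gives the bound $2\sqrt N\sum|a_i|$. Under LM, dyadic chaining gives the bound $\sum_{2^i\le N}(N/2^i)^{1/2}d_{2^i}$. Both bounds are $O(d_N)$.

Hence $\max_k|\hat u_k-u_k|=O_P(N^{-1/2})$. In every case $r_n=O(n/d_n)=o(\sqrt n)$, which completes the proof. ∎

**Proof of Proposition 4.2.** Let $m\to\infty$ with $m=o(N)$. Apply the variance argument of Proposition A.2, using Lemma A.5. It shows that the empirical law of $(x_{i+m}-x_i)/d_m$ converges in probability to the standard normal law.

The squares are uniformly integrable, because they have mean one and so does their limit. Thus $\hat d_m/d_m\xrightarrow{P}1$.

It remains to check that $d_Nd_{\lfloor N/q^2\rfloor}\sim d_{\lfloor N/q\rfloor}^2$. Under LM this follows from $d_m\sim Cm^{d+1/2}\rho(m)$. Under SLM it follows from $d_m\sim\sqrt mA_\infty$ when $m\lambda\to\infty$. ∎

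**Remark A.1.** The consistency in Theorem 4.1 also holds under SLM with $d\ge1/2$, provided $b/d_b\ge b^\delta$ for some $\delta>0$. MKN's bandwidth condition, applied to a block, implies this.

To see this, put $\bar d_m=\sqrt mB_m$. The lower bound $d_m\ge\bar d_m/C$ forces $b\lambda\to\infty$. Hence $d_n\asymp\bar d_n$ for $n\in\{b,N\}$, and the case $c=\infty$ of Lemma A.5 is unchanged. Lemma A.1(c) and (d) hold with $\bar d_m$ in place of $d_m$.

The sum $\sum_{m\le1/\lambda}\bar d_m^{-1}$ is bounded for $d>1/2$ and is $O(\lambda^{-\delta/2})$ for $d=1/2$. Therefore
$$\sum_{m\le\theta n}\bar d_m^{-1}\le\{C\sqrt\theta+o(1)\}\,n/d_n.$$

The bound $\max_s|A_{m,s}|\le CB_m$ remains valid if $d<1$ or $m\ge1/\lambda$. When $d\ge1$, bound the pairs in (A.4) with $\min(j,m)<1/\lambda$ by $C\|F\|_1^2/(\bar d_j\bar d_m)$. Their sum has the required order.

Finally, the variance of $\mu_l$ is still polynomial in $l$, and freezing uses only $d_m\le\sqrt m\sum|a_i|$. The proofs of Propositions A.1(a) and A.2 then apply as written.
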